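# The number of switchings needed to realize a sliding regime in variational problems with scalar argument

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how accurately a control with $N$ intervals of constancy can reproduce a sliding regime under infinitely many integral constraints. The error is taken in the worst case over sliding regimes. It has two lower bounds: the loss of such controls in maximizing the Hamilton function, and an entropy number of the attainable set. For finitely many basic values and arbitrary integrable kernels, the first bound is attained up to factors in the error and in $N$ that depend only on the number of values. For a compact control set in $\mathbb R^n$, under mild integrability and Hölder conditions, the two bounds together give the exact power order. For $m$ constraints of mean-square smoothness $\alpha\in(0,2)$ in their scalar argument, $O(N)$ intervals give an error exceeding the first bound by $O(m^\alpha N^{-\alpha-1/2})$. Constant sliding regimes can require an error of this order for $N\ge m$. For $m$ differential equations with bounded Lipschitz right-hand sides, the sharp order in the maximum norm is $\sqrt m/N$ for $N\ge m$.

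## 1. Introduction

Sliding regimes were introduced by Young, Gamkrelidze and Warga as limits of rapidly switching controls; see [2]. Tsirlin [1] carried them over to a canonical problem that combines differential, integral and finite constraints. His Lemma 3 states that this relaxation preserves the value of a well-posed problem. Its proof cuts the time interval into cells and runs through the basic values in each cell. No rate is given, and one may ask how well any construction can do.

Rates are known for particular types of constraints. Sum-up rounding has first order for differential equations, with a constant depending on the number of control values [3]. Bounds under a restriction on switchings are given in [4], rates for other state equations in [5], and the convex hull of the controls with restricted switchings is studied in [6]. For $m$ differential equations and an arbitrary control set, Carathéodory's theorem or the lemma of Bárány and Grinberg [7] gives the error $O(m/N)$. For two control values and totally positive kernels, related extremal problems are solved exactly by perfect splines [8]. We know of no characterization of the best rate for a general kernel.

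In this paper we give one. Every construction must reproduce the controls that maximize a Hamilton function, and must produce enough different responses to cover the attainable set. This gives two lower bounds (Lemma 1). For finitely many basic values the first is already sharp up to constants, for every kernel (Theorem 1). For a continuum of values the two together determine the order of convergence (Theorem 2). Theorem 3 gives the dependence on the number of constraints, and replaces $m/N$ by the sharp order $\sqrt m/N$.

The proof of Theorem 1 uses the sphere of sign functions from the Hobby–Rice theorem [9], and the device of Stromquist and Woodall [10] of keeping the half with fewer intervals. Those results require finitely many integrals. The new step is to apply the Borsuk–Ulam theorem to the Hamilton function of the most violated constraints. Theorems 2 and 3 use the partial colourings of Beck and Spencer; see [11]. Applying them repeatedly to small weights is an idea of Matoušek [12]; for its use in sparse convex approximation see [13, 14]. Here the mixture must also be turned into one ordinary control, with its switchings counted. All proofs are given in the Appendix, and none uses the results of [1].

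## 2. Accuracy of relaxation and its lower bounds

### 2.1. The canonical problem and step controls

On the interval $[0,1]$, the constraints of [1] have the form
$$\int_0^1\big[f_{j1}(t,x(t),u(t),a,\tau)+f_{j2}(t,x(t),a,\tau)\delta(t-\tau)\big]dt=0,\qquad \tau\in[0,1],\quad j=1,\dots,m.$$
As in the proof of Lemma 3 of [1], we fix $x(\cdot)$ and $a$ and vary only the control. Put $\omega=(j,\tau)$ and $f_\omega(t,u)=f_{j1}(t,x(t),u,a,\tau)$. The criterion can be included as one more index.

More generally, let $\Omega$ be any index set and $U$ a compact metric space. We assume throughout that each $f_\omega$, $\omega\in\Omega$, is measurable in $t$ and continuous in $u$, and that $\max_u|f_\omega(t,u)|$ is integrable. A *sliding regime* is a measurable family $\mu=(\mu_t)$ of probability measures on $U$. Ordinary controls are identified with families of Dirac measures. Put
$$J_\omega(\mu)=\int_0^1\!\!\int_U f_\omega(t,u)\,\mu_t(du)\,dt,\qquad \|y\|=\sup_{\omega\in\Omega}|y_\omega|.$$
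The convex set $\mathcal A$ of all vectors $J(\mu)$ is the *attainable set*. Let $\mathcal U_N$ be the set of step controls with at most $N$ intervals of constancy, which we call *pieces*.

**Definition 1.** *The switching error of a regime, and that of the family $(f_\omega)$, are*
$$\sigma_N(\mu)=\inf_{u\in\mathcal U_N}\|J(u)-J(\mu)\|,\qquad \sigma_N=\sup_\mu\sigma_N(\mu).$$

This is the norm in which [1] measures the violation of constraints. The error is also a loss of value. Consider the maximin problem
$$-\sup_{j,\tau}|x_j(\tau)|\to\max,\qquad x_j(\tau)=J_{j,\tau}(u)-J_{j,\tau}(\mu).$$
Perturbing its constraints by $\Delta$ changes its value by at most $\Delta$, so it is well-posed. Its relaxed value is $0$, and its value on $\mathcal U_N$ is $-\sigma_N(\mu)$.

### 2.2. Two lower bounds

Let $\Lambda$ be the set of finitely supported multipliers $\lambda$ with $\sum|\lambda_\omega|\le1$. The Hamilton function $H_\lambda=\sum\lambda_\omega f_\omega$ is the part of the Lagrange function that depends on the control.

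**Definition 2.** *The defect of the maximum condition is*
$$\rho_N=\sup_{\lambda\in\Lambda}\ \inf_{u\in\mathcal U_N}\int_0^1\Big[\max_{v\in U}H_\lambda(t,v)-H_\lambda(t,u(t))\Big]dt.$$

This quantity involves one scalar integral at a time and no sliding regimes.

**Definition 3** (cf. [15]). *The entropy number $e_N$ is the infimum of those $\varepsilon$ for which $\mathcal A$ can be covered by $2^N$ sets of diameter at most $\varepsilon$.*

For the results involving entropy we assume that, for some $C_0>0$ and $\kappa\in(0,1]$ and all $\omega$,
$$\int_E\max_u|f_\omega(t,u)|\,dt\le C_0|E|^\kappa\quad\text{for all measurable }E\subset[0,1],\tag{1}$$
$$U\subset\mathbb R^n,\qquad\int_0^1|f_\omega(t,u)-f_\omega(t,v)|\,dt\le C_0|u-v|^\kappa\quad\text{for all }u,v\in U.\tag{2}$$
These conditions allow discontinuous and weakly singular kernels.

**Lemma 1.** *(a) Always $\sigma_N\ge\rho_N$.*

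*(b) Under (1) and (2), for every $s>0$ there is $C$ such that*
$$\sigma_N\ge\tfrac12\,e_{\lceil CN\log N\rceil}-N^{-s},\qquad N\ge2.$$

## 3. Attainment of the lower bounds

### 3.1. Finitely many basic values

The regimes $\sum_{\nu=1}^k\gamma_\nu(t)\delta(u-u^\nu(t))$ considered in [1] correspond to $U=\{1,\dots,k\}$ and the kernels $f_\omega(t,u^\nu(t))$. A switching is then a passage from one basic value to another.

**Theorem 1 (the maximum condition determines the switching error).** *Let $U$ have $k\ge2$ points, and put $q=\lceil\log_2k\rceil+4$. For every family of integrable kernels and every $N\ge1$,*
$$\rho_{4kqN}\le\sigma_{4kqN}\le 2q\,\rho_N.\tag{3}$$
*The factor $4kq$ cannot be replaced by $k-1$: for all $k$ and $N$ there is a family with $\rho_N=0$ and $\sigma_{(k-1)N}>0$.*

The constants do not depend on the kernels or on the number of constraints, and no regularity in $t$ or $\tau$ is required. In particular, for finite $U$ and any $s>0$,
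$$\sigma_N=O(N^{-s})\iff\rho_N=O(N^{-s}).$$
We do not know whether the factors $\log k$ in (3) are necessary.

### 3.2. Compact control sets

For infinite $U$ this equivalence fails. Take $U=[0,1]$ and $f_\tau(t,u)=|u-\tau|$, $\tau\in[0,1]$. Then $\rho_N=0$ for all $N$. The uniform measure gives $J_\tau=\tau^2-\tau+\frac12$, whereas a control in $\mathcal U_N$ gives a piecewise linear function of $\tau$ with at most $N$ knots. Hence $\sigma_N\ge\frac18(N+1)^{-2}$.

On the power scale, entropy is the only further obstruction. For a bounded sequence put $\operatorname{ord}(c_N)=\sup\{s\ge0:c_N=O(N^{-s})\}$.

**Theorem 2 (exact order of the switching error).** *Assume (1) and (2). For every $s>0$ there is $C$ such that, for $N\ge10$,*
$$\sigma_{\lceil CN\log N\rceil}\le\rho_N+C\log N\sum_{i\ge0}e_{2^iN}+N^{-s}.\tag{4}$$
*Consequently*
$$\operatorname{ord}(\sigma_N)=\min\{\operatorname{ord}(\rho_N),\ \operatorname{ord}(e_N)\}.\tag{5}$$

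The example above shows that the entropy term in (5) is needed. So is the other term. For the single kernel $-(t-u)^2$ with $U=[0,1]$, the set $\mathcal A$ is an interval, so $\operatorname{ord}(e_N)=\infty$, while $\rho_N\ge1/(12N^2)$.

## 4. Constraints with scalar argument

### 4.1. Dependence on the number of constraints

Let $\Omega=\{1,\dots,m\}\times[0,1]$, and put
$$[g]=\Big(\int_0^1\max_u|g(t,u)|^2dt\Big)^{1/2}.$$
Fix $0<\alpha<2$. Suppose that each map $\tau\mapsto f_{j,\tau}$ is continuous in this norm, and that
$$[f_{j,\tau}]\le1,\qquad [f_{j,\tau+h}-2f_{j,\tau}+f_{j,\tau-h}]\le h^\alpha\quad(h>0,\ \tau\pm h\in[0,1]).\tag{6}$$

**Theorem 3 (sharp dependence on the number of constraints).** *There are an integer $C$ and a number $c>0$, depending only on $\alpha$, with the following properties.*

*(a) Under these assumptions, for every compact $U$ and all $m,N\ge1$,*
$$\sigma_{CN}\le\rho_N+Cm^\alpha N^{-\alpha-1/2}.$$
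*If $\gamma$ is a convex combination of controls from $\mathcal U_N$, then $\sigma_{CN}(\gamma)\le Cm^\alpha N^{-\alpha-1/2}$.*

*(b) For every $m$ there are a family satisfying the assumptions, with $|U|\le m+1$, and a regime $\gamma$ with constant weights, such that*
$$\sigma_N(\gamma)\ge c\,m^\alpha N^{-\alpha-1/2}\qquad\text{for all }N\ge m.$$

Here convex combinations of controls are understood as sliding regimes. Table 1 lists some standard constraints to which the theorem applies, after division by a constant. The example in (b) belongs to its second row, and for $\alpha=\frac12$ to its first.

**Table 1.** Types of constraints and their contributions to the error, for $|g_j|\le1$.

| Constraint | Kernel $f_{j,\tau}$ | Order of the term added to $\rho_N$ |
|---|---|---|
| Differential equations | $\mathbf 1_{t\le\tau}\,g_j(t,u)$ | $\sqrt m/N$ |
| Abel equations, $\frac12<b<\frac52$ | $(\tau-t)_+^{b-1}g_j(t,u)$ | $m^{b-1/2}N^{-b}$ |
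| Fredholm equations | $g_j(t,u,\tau)$, uniformly Hölder of order $\alpha\le1$ in $\tau$ | $m^\alpha N^{-\alpha-1/2}$ |

### 4.2. Examples

**Differential equations.** Let $\dot x=g(t,x,u)$ in $\mathbb R^m$ with the maximum norm. Suppose that $g$ is continuous, bounded by $1$, and $1$-Lipschitz in $t$ and in $x$. *Every relaxed trajectory on $[0,1]$ is within uniform distance $C\sqrt m/N$ of a trajectory with the same initial point and a control in $\mathcal U_N$. The constant is absolute, and the order is sharp for $N\ge m$.*

To see this, take $f_{j,\tau}=\mathbf 1_{t\le\tau}\,g_j(t,x(t),u)$ along the relaxed trajectory. Divide $[0,1]$ into $N$ equal half-open cells. On each cell take the oscillation of $H_\lambda$ in $t$, maximized over $u$. These numbers have sum at most $3$. Using on each cell a maximizer at its left endpoint therefore gives $\rho_N\le6/N$. Theorem 3(a) and Gronwall's inequality give the upper bound, and Theorem 3(b) with $\alpha=\frac12$ gives sharpness. The switching times are free here; nothing is asserted for a prescribed grid.

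**Kernels smooth in time.** Let $U$ have $k$ points, and let every $f_\omega(\cdot,i)$ have an $r$-th weak derivative of $L^1$ norm at most $1$. On each of $N$ equal cells, maximize the Taylor polynomials of degree $r-1$ in place of $H_\lambda$. This uses at most $k^2r$ pieces per cell, and the total loss is at most $2kN^{-r}$. By Theorem 1, $\sigma_N=O(N^{-r})$, whatever the dependence on $\tau$.

## APPENDIX

**Proof of Lemma 1.** (a) Let $u_\lambda(t)$ be a measurable maximizer of $H_\lambda(t,\cdot)$. The integral in Definition 2 equals $\langle\lambda,J(u_\lambda)-J(u)\rangle$, which is at most $\|J(u_\lambda)-J(u)\|$.

(b) Given $u\in\mathcal U_N$, round its values to a $\delta$-net of $U$ and its switching times to a grid of step $\delta$. By (2) and (1), this changes $J(u)$ by at most
$$C_0N\delta^\kappa+2C_0(N\delta)^\kappa.$$
This is at most $N^{-s}$ if $\delta$ is a sufficiently large fixed power of $1/N$. There are at most $(C'\delta^{-n-1})^N\le2^{CN\log N}$ rounded controls. The balls of any radius greater than $\sigma_N+N^{-s}$ about their images cover $\mathcal A$. ∎

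**Lemma A1.** *If $\mathcal A$ is totally bounded, in particular if $\Omega$ is finite, then every point of $\mathcal A$ is at distance at most $\rho_N$ from $\operatorname{conv}J(\mathcal U_N)$.*

*Proof.* For finite $\Omega$, the separation theorem shows that the distance from $J(\mu)$ equals
$$\max_{\lambda\in\Lambda}\Big(\langle\lambda,J(\mu)\rangle-\sup_{u\in\mathcal U_N}\langle\lambda,J(u)\rangle\Big)\le\rho_N.$$
In general, take a finite $\eta$-net of $\mathcal A$. For each pair of its points choose an index at which their distance is attained to within $\eta$. These finitely many indices determine all distances in $\mathcal A$ to within $5\eta$. Restricting $\Omega$ does not increase $\rho_N$, and $\operatorname{conv}J(\mathcal U_N)\subset\mathcal A$. Apply the finite case and let $\eta\to0$. ∎

**For the proof of Theorem 1** we need two further statements. In both, $\Omega$ is finite and $U=\{1,\dots,k\}$. Put
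$$D=4(k-1)N,\qquad L=\lceil\log_2k\rceil+1,\qquad K=2^L\ge2k.$$

**Lemma A2.** *Let $u\in\mathcal U_{N_1}$, $u'\in\mathcal U_{N_2}$ and $\varepsilon>2\rho_N$. There is a step control $w$ with at most $(N_1+N_2)/2+D$ pieces such that*
$$\big\|J(w)-\tfrac12J(u)-\tfrac12J(u')\big\|\le\varepsilon.$$

*Proof.* A point $y$ of the unit sphere $S^D\subset\mathbb R^{D+1}$ divides $[0,1]$ into consecutive intervals of lengths $y_0^2,\dots,y_D^2$. Let $s_y=\operatorname{sign}y_i$ on the $i$-th interval. Let $w_y=u$ where $s_y=1$, and $w_y=u'$ where $s_y=-1$. The map
$$F(y)=J(w_y)-\tfrac12J(u)-\tfrac12J(u')=\tfrac12\int_0^1s_y(t)\big[f(t,u(t))-f(t,u'(t))\big]dt$$
is continuous and odd.

Away from the at most $D$ division points, each switching of $u$ or $u'$ is inherited by just one of $w_y$ and $w_{-y}$. These two controls therefore have at most $N_1+N_2+2D$ pieces together. So it suffices to find $y$ with $\|F(y)\|\le\varepsilon$.

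Suppose there is none. Define $\lambda(y)$ by normalizing in $\ell^1$ the nonzero vector with coordinates
$$\operatorname{sign}F_\omega(y)\,\big(|F_\omega(y)|-\varepsilon\big)_+.$$
The map $\lambda$ is continuous and odd, and $\langle\lambda(y),F(y)\rangle\ge\varepsilon$. Put
$$H_y=H_{\lambda(y)},\qquad o_y(t)=\max_iH_y(t,i)-\min_iH_y(t,i),\qquad O_y=\int_0^1o_y\,dt.$$
The integral formula for $F$ gives
$$O_y\ge2\langle\lambda(y),F(y)\rangle\ge2\varepsilon\qquad\text{for all }y.\tag{7}$$

Choose $\eta>0$ with $4\rho_N+\eta<2\varepsilon$. Divide $[0,1]$ into $4N$ consecutive intervals $I_r(y)$ of equal mass for the measure $(o_y+\eta)\,dt$. Its distribution function is strictly increasing in $t$, jointly continuous in $(t,y)$, and even in $y$. Hence the endpoints of these intervals are continuous even functions of $y$. The $D$ functions
$$\int_{I_r(y)}\big[H_y(t,i)-H_y(t,k)\big]dt,\qquad 1\le r\le4N,\quad1\le i<k,$$
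are thus continuous and odd. By the Borsuk–Ulam theorem they have a common zero $y$.

For this $y$, take any $v,v'\in\mathcal U_N$. The integral of $H_y(t,v(t))-H_y(t,v'(t))$ vanishes on each $I_r(y)$ on which both controls are constant. There are fewer than $2N$ other intervals, so
$$\int_0^1\big[H_y(t,v(t))-H_y(t,v'(t))\big]dt\le 2N\,\frac{O_y+\eta}{4N}.$$
By Definition 2, applied to $\lambda(y)$ and to $-\lambda(y)$, the supremum of the left side over $v,v'$ is at least $O_y-2\rho_N$. Hence $O_y\le4\rho_N+\eta<2\varepsilon$, contradicting (7). ∎

**Lemma A3.** *Let $\rho>\rho_N$. For every regime $\mu$ there are $u_1,\dots,u_K\in\mathcal U_{8N}$ and a regime $\mu'$ such that*
$$\Big\|J(\mu)-\frac1{2K}\sum_{r=1}^KJ(u_r)-\frac12J(\mu')\Big\|\le\rho.$$

*Proof.* By Lemma A1, $\|J(\mu)-J(\gamma)\|\le\rho$ for some convex combination $\gamma$ of controls from $\mathcal U_N$. Its vector of weights $(\gamma_1(t),\dots,\gamma_k(t))$ is a step function. The $\ell^1$ norms of its jumps have sum at most $2(N-1)$.

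Moving from left to right, start a new interval at each jump that makes the accumulated sum exceed $\frac14$, and reset the sum to zero. This gives at most $8N$ intervals, and the jumps inside each have total size at most $\frac14$.

On each such interval $I$ we have $\sum_i\min_I\gamma_i\ge\frac34$. Therefore
$$\sum_i\big\lfloor2K\min_I\gamma_i\big\rfloor\ge\tfrac32K-k\ge K.$$
Choose integers $0\le n_i\le2K\min_I\gamma_i$ with sum $K$. On $I$, let exactly $n_i$ of the controls $u_r$ equal $i$, and put $\mu'_t(\{i\})=2\gamma_i(t)-n_i/K$. These weights are nonnegative and have sum $1$. Moreover $J(\gamma)=\frac1{2K}\sum_rJ(u_r)+\frac12J(\mu')$. ∎

**Proof of Theorem 1.** The left inequality in (3) is Lemma 1(a). For the right one, first let $\Omega$ be finite, so that all errors are finite. Fix $\rho>\rho_N$, $\varepsilon>2\rho_N$ and $\eta>0$. Put
$$B=8N+LD,\qquad M=B+2D.$$

Given $\mu$, apply Lemma A3. Combine $u_1,\dots,u_K$ in pairs by Lemma A2, then combine the results in pairs, and so on. Each level adds at most $D$ to the bound on the number of pieces and at most $\varepsilon$ to the bound on the error. After $L$ levels we obtain $u\in\mathcal U_B$ with
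$$\Big\|J(u)-\frac1K\sum_rJ(u_r)\Big\|\le L\varepsilon.$$

Choose $u'\in\mathcal U_M$ with $\|J(u')-J(\mu')\|\le\sigma_M+\eta$, and apply Lemma A2 to $u$ and $u'$. The resulting control has at most $(B+M)/2+D=M$ pieces. Since $\mu$ was arbitrary,
$$\sigma_M\le\rho+\tfrac12L\varepsilon+\tfrac12(\sigma_M+\eta)+\varepsilon.$$
Solve for $\sigma_M$ and let $\rho\downarrow\rho_N$, $\varepsilon\downarrow2\rho_N$ and $\eta\downarrow0$. This gives
$$\sigma_M\le(2L+6)\rho_N=2q\rho_N,\qquad M=8N+4(k-1)(q-1)N\le4kqN.$$

Now let $\Omega$ be arbitrary and $\rho_N<\infty$. The set $\mathcal U_M$ is compact for convergence in measure, and each $J_\omega$ is continuous on it. By the finite case, the closed sets
$$\{u\in\mathcal U_M:|J_\omega(u)-J_\omega(\mu)|\le2q\rho_N\},\qquad\omega\in\Omega,$$
have the finite intersection property. A common point proves (3).

For the last assertion, divide $[0,1]$ into $N$ equal cells $I_r$ and take the kernels $f_{r,i}(t,u)=\mathbf 1_{t\in I_r}\mathbf 1_{u=i}$. Every $H_\lambda$ is constant in $t$ on each cell, so $\rho_N=0$. A control in $\mathcal U_{(k-1)N}$ has at most $k-2$ switchings inside some cell, and so omits a value there. Its error for the uniform regime is at least $1/(kN)$. ∎

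**For the proofs of Theorems 2 and 3** we use a common reduction procedure.

A *mixture* is a finite partition of $[0,1]$ into intervals, called cells, together with a finite list of step controls on each cell. These *components* have positive weights with sum $1$ on each cell. A mixture defines a sliding regime. We use three terms:

- A cell is *mixed* if it has more than one component.
- The *excess* $X$ is the total number of components minus the number of cells.
- The *cost* is the sum, over all components, of the weight times the number of switchings inside the cell.

A *$(\delta,Q)$-system* consists of $Q$ disjoint pairs of components of a mixture, as follows. The pair $p$ consists of components $v_p,v'_p$ on one cell $I_p$, with weights $w_p\le w'_p$, and it satisfies $w_p|I_p|\le\delta/Q$. Put
$$y_p=w_p\int_{I_p}\big[f(t,v'_p(t))-f(t,v_p(t))\big]dt.$$

For $\chi\in\{-1,0,1\}^Q$, transfer the weight $\chi_pw_p$ from $v_p$ to $v'_p$ for each $p$, and delete components of weight zero. The result is a mixture. The vector $J$ changes by $\sum\chi_py_p$, and the cost changes linearly in $\chi$. Each $\chi_p=1$ removes a component.

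**Lemma A4.** *Assume (1). Let $\beta(\delta,Q)$ be nonincreasing in $Q$ and have the following property:*

$(*)$ *For every $(\delta,Q)$-system with $Q\ge100$, there are at least $2^{0.9Q}$ sets $A\subset\{1,\dots,Q\}$ whose sums $\sum_{p\in A}y_p$ are pairwise within distance $\beta(\delta,Q)$.*

*Let $\gamma$ be a convex combination of controls from $\mathcal U_N$. Let $L\ge0$ and $Q_0,\dots,Q_{L-1}\ge100$ be integers, and put $M=N+8\sum_lQ_l$. Then*
$$\sigma_M(\gamma)\le22\sum_{l=0}^{L-1}\sum_{i\ge0}\beta(2^{-l},2^iQ_l)+2C_02^{-\kappa L}.\tag{8}$$

*Proof. One step.* Suppose that the mixed cells have total length at most $\delta$ and that $X\ge400$. Pair the components in each cell, leaving at most one unpaired. This gives $P\ge X/2$ pairs with $\sum w_p|I_p|\le\delta/2$. The $Q=\lceil P/2\rceil$ pairs with the smallest $w_p|I_p|$ satisfy $w_p|I_p|\le\delta/P$. They form a $(\delta,Q)$-system with $Q\ge X/4$.

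Among the sets provided by $(*)$, at least $2^{0.9Q}/(Q+1)$ have the same cardinality. For $Q\ge100$,
$$\frac{2^{0.9Q}}{Q+1}>2^{0.82Q}\ge\sum_{i\le Q/4}\binom Qi.$$
Thus two of them satisfy $|A\triangle A'|>Q/4$. Both vectors $\chi=\pm(\mathbf 1_A-\mathbf 1_{A'})$ have more than $Q/8$ coordinates equal to $1$. Choose the sign for which the cost does not increase. The transfer reduces the excess to at most $\frac{31}{32}X$ and changes $J$ by at most $\beta(\delta,Q)$.

*One round.* Start with $\gamma$ as a mixture on a single cell. Its cost is at most $N-1$. Suppose that before round $l$ the mixed cells have total length at most $\delta=2^{-l}$.

Using at most $8Q_l$ cuts, subdivide the mixed cells into cells of length at most $\delta/(8Q_l)$. The new cells inherit the components and weights, so the cost does not increase. Now perform steps as long as $X\ge4Q_l$. At the end there are fewer than $4Q_l$ mixed cells, of total length at most $\delta/2$.

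Since $(31/32)^{22}<\frac12$, at most $22$ steps begin with $2^iQ_l\le X/4<2^{i+1}Q_l$. In each of them $Q\ge2^iQ_l$. Hence the round changes $J$ by at most $22\sum_i\beta(2^{-l},2^iQ_l)$.

*Completion.* After $L$ rounds, replace the mixture on each mixed cell by a constant control. By (1), this changes $J$ by at most $2C_02^{-\kappa L}$. There are at most $1+8\sum Q_l$ cells. On the cells that were not mixed the weights equal $1$, so the number of switchings inside them is at most the cost, and hence at most $N-1$. The resulting control belongs to $\mathcal U_M$. ∎

**Proof of Theorem 2.** To prove (4), we may assume that its series converges and that $\mathcal A$ is not a point. Then $\mathcal A$ is totally bounded, and all $e_N$ are positive because $\mathcal A$ is convex.

For a system in a mixture $\mu$, all the points $J(\mu)+\sum_{p\in A}y_p$ lie in $\mathcal A$. Cover $\mathcal A$ by $2^{\lfloor Q/10\rfloor}$ sets of diameter at most $2e_{\lfloor Q/10\rfloor}$. The pigeonhole principle gives $(*)$ with $\beta(\delta,Q)=2e_{\lfloor Q/10\rfloor}$.

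In (8), take $Q_l=10N$ and choose $L=O(\log N)$ with $2C_02^{-\kappa L}\le N^{-s}$. Together with Lemma A1, this gives (4).

The sequences $\sigma_N$, $\rho_N$ and $e_N$ are bounded and nonincreasing. Logarithmic factors in their indices or values do not affect their orders. Also, $e_N=O(N^{-s})$ with $s>0$ implies $\sum_ie_{2^iN}=O(N^{-s})$. Thus (5) follows from (4) and Lemma 1. ∎

**Proof of Theorem 3(a).** All constants below depend only on $\alpha$. By (6), condition (1) holds with $C_0=1$ and $\kappa=\frac12$.

We use linear functionals on continuous functions $y:[0,1]\to\mathbb R^m$. Let $\mathcal L_0$ consist of the values of the coordinates at $0$ and $1$. For $d\ge1$, let $\mathcal L_d$ consist of their second differences with step $2^{-d}$, centred at the odd multiples of $2^{-d}$. Then $|\mathcal L_d|\le2m2^d$, and dyadic piecewise linear interpolation gives
$$\|y\|\le\sum_{d\ge0}\max_{\ell\in\mathcal L_d}|\ell(y)|.\tag{9}$$
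By (6), applying $\ell\in\mathcal L_d$ to the kernels gives a function $g(t,u)$ with $[g]\le2^{-\alpha d}$. In particular, $\mathcal A$ is totally bounded.

Consider a $(\delta,Q)$-system. The Cauchy–Schwarz inequality gives
$$\ell(y_p)^2\le4w_p^2|I_p|\int_{I_p}\max_u|g|^2dt\le\frac{4\delta}Q\,w_p\int_{I_p}\max_u|g|^2dt.$$
The weights $w_p$ in one cell have sum at most $\frac12$. Therefore
$$\sum_p\ell(y_p)^2\le a_d^2,\qquad a_d=(2\delta/Q)^{1/2}\,2^{-\alpha d}.$$

Choose $A\subset\{1,\dots,Q\}$ uniformly at random, and put $Y_\ell=\sum_{p\in A}\ell(y_p)$. For $\ell\in\mathcal L_d$, let $Z_\ell$ be the integer nearest to $(Y_\ell-\mathbb EY_\ell)/(\theta_da_d)$, where $\theta_d>0$ is chosen below. Hoeffding's inequality gives
$$\mathbb P(|Z_\ell|\ge i)\le2e^{-\theta_d^2i^2/2},\qquad i\ge1.$$
Hence the Shannon entropy $\operatorname{Ent}Z_\ell$, in bits, is at most $Ce^{-\theta_d^2/4}$ for $\theta_d\ge1$, and at most $\log_2(C/\theta_d)$ for $\theta_d<1$. In both cases
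$$\operatorname{Ent}Z_\ell\le C_r\,\theta_d^{-r}\qquad\text{for every }r>0.\tag{10}$$

Put $z_d=m2^d/Q$. With a constant $B\ge1$, take
$$\theta_d=Bz_d^{\alpha/2}\ \text{ if }z_d\ge1,\qquad \theta_d=Bz_d^{2\alpha}\ \text{ if }z_d<1.$$
Use (10) with $r=4/\alpha$ in the first case and $r=1/(4\alpha)$ in the second. Since $|\mathcal L_d|\le2Qz_d$,
$$\sum_d\sum_{\ell\in\mathcal L_d}\operatorname{Ent}Z_\ell\le CB^{-1/(4\alpha)}Q\sum_d\min\{z_d^{-1},z_d^{1/2}\}\le\frac Q{10}$$
for $B$ large enough in terms of $\alpha$.

The collection $(Z_\ell)$ is a function of $A$, so it takes finitely many values. By subadditivity of entropy, one value has probability at least $2^{-Q/10}$. For two sets $A$ giving this value, each $Y_\ell$ differs by at most $\theta_da_d$. By (9), their sums are within distance
$$\sum_d\theta_da_d=B\Big(\frac{2\delta}Q\Big)^{1/2}\Big(\frac mQ\Big)^\alpha\sum_d\min\{z_d^{-\alpha/2},z_d^\alpha\}.$$
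This proves $(*)$ with $\beta(\delta,Q)=C\delta^{1/2}m^\alpha Q^{-b}$, where $b=\alpha+\frac12$.

In Lemma A4 take
$$L=\lceil2b\log_2N\rceil,\qquad Q_l=100+\lfloor N2^{-l/(4b)}\rfloor.$$
Then $M\le CN$. Round $l$ contributes at most $Cm^\alpha N^{-b}2^{-l/4}$ to (8), and the last term of (8) is at most $2N^{-b}$. This proves the bound for $\gamma$. Lemma A1 gives the bound for all regimes. ∎

**Proof of Theorem 3(b).** Put $b=\alpha+\frac12\in(\frac12,\frac52)$. For $r>0$, let $G_r(s)=s^{r-1}/\Gamma(r)$ for $s>0$, and $G_r(s)=0$ otherwise.

Let $k$ be the largest power of two with $k\le m+1$. Take a Hadamard matrix of order $k$ with a column of ones, and delete that column. Pad its rows with zeros to obtain $v_1,\dots,v_k\in\mathbb R^m$. Orthogonality gives $\sum v_i=0$ and
$$\Big|\sum_i\xi_iv_i\Big|_\infty^2\ge\frac1k\Big|\sum_i\xi_iv_i\Big|_2^2=\sum_i\xi_i^2\qquad\text{whenever }\sum_i\xi_i=0.\tag{11}$$

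Let $U=\{1,\dots,k\}$ and $f_{j,\tau}(t,i)=c_0G_b(\tau-t)(v_i)_j$. The function $G_b$ is locally square integrable because $b>\frac12$. Its second difference with step $1$ lies in $L^2(\mathbb R)$ because $b<\frac52$. By scaling, the second difference with step $h$ has norm $Ch^{b-1/2}$. So (6) holds for a small $c_0>0$, and continuity in $\tau$ follows from continuity of translations in $L^2$. The uniform regime $\gamma$ has $J(\gamma)=0$.

Let $u\in\mathcal U_N$ with $N\ge m$. Put
$$g_i=\mathbf 1_{\{u=i\}}-\frac1k,\qquad \xi_i(\tau)=\int_0^\tau G_b(\tau-t)g_i(t)\,dt.$$
Then $\sum\xi_i=0$ and $J_{\cdot,\tau}(u)=c_0\sum\xi_i(\tau)v_i$. By (11),
$$\|J(u)\|^2\ge c_0^2\sum_i\|\xi_i\|_{L^2(0,1)}^2.\tag{12}$$

Fewer than $k/4$ values are used on more than $4N/k$ pieces. At most one value is used on a set of measure greater than $\frac12$. Since $k\ge2$, at least $k/4$ values have neither property. Fix such a value $i$.

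Divide $[0,1]$ into $S=32\lceil N/k\rceil$ equal intervals. Since $N\ge k/2$, we have $S\le96N/k$. At most $S/4$ of the intervals contain in their interior an endpoint of a piece with value $i$. At most $S/2$ lie in $\{u=i\}$. Thus $g_i=-1/k$ on at least $S/4$ of them.

Place on each of these intervals a rescaled copy of a fixed nonzero function $\varphi_0\ge0$ from $C_c^\infty(0,1)$, and let $\varphi$ be their sum. Then
$$\Big|\int_0^1g_i\varphi\,dt\Big|\ge\frac ck,\qquad\|\varphi\|_2\le C,\qquad\|\varphi'''\|_2\le CS^3.$$

Let
$$\psi(\tau)=-\int_\tau^\infty G_{3-b}(s-\tau)\varphi'''(s)\,ds$$
be the right-sided Liouville derivative of $\varphi$ of order $b$. It vanishes for $\tau\ge1$. The identity $G_b*G_{3-b}=G_3$ gives
$$\varphi(t)=\int_t^1G_b(\tau-t)\psi(\tau)\,d\tau.$$
Also $|\hat\psi(\zeta)|=|\zeta|^b|\hat\varphi(\zeta)|$. By Plancherel's theorem and Hölder's inequality,
$$\|\psi\|_2\le\|\varphi\|_2^{1-b/3}\|\varphi'''\|_2^{b/3}\le CS^b.$$

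Fubini's theorem now yields
$$\frac ck\le\Big|\int_0^1g_i\varphi\,dt\Big|=\Big|\int_0^1\xi_i\psi\,d\tau\Big|\le C\Big(\frac Nk\Big)^b\|\xi_i\|_{L^2(0,1)}.$$
Hence $\|\xi_i\|_{L^2(0,1)}\ge ck^{b-1}N^{-b}$ for at least $k/4$ values of $i$. By (12) and $k>m/2$,
$$\|J(u)\|\ge ck^{b-1/2}N^{-b}\ge c'm^\alpha N^{-\alpha-1/2}.\qquad∎$$
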